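# LSM: Order-Optimal Client Selection and Privacy Compensation by Lottery, and the Θ(N^{1/6}) Price of Fixed Privacy Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server in differentially private federated learning must decide which clients to use and how much privacy to buy from each. The JSAM mechanism of Xu, Zhang, and Huang makes both decisions by minimizing an upper bound on the training loss, with budgets that are fixed once costs are reported. We determine how much better any mechanism can do. For convex Lipschitz losses and an untrusted server, we find the minimum cost over all truthful mechanisms, up to an absolute constant and an additive loss below the sampling error. The minimum is given by one scalar equation and is attained by a lottery, LSM (Lottery Selection Mechanism). The matching lower bound assumes polynomially small $\delta$ and dimension at least $\ln(1/\delta)$. It covers fully interactive protocols whose $(\epsilon,\delta)$ budgets are random and data dependent. With $N$ clients, JSAM's design is within a factor $O(N^{1/6})$ of optimal, and every fixed-budget mechanism loses this factor in the worst case. At a given accuracy, fixed budgets can require payments of order $\sqrt N$, while the lottery's payments do not grow with $N$.

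## I. Introduction

In differentially private federated learning (DP-FL), clients perturb their gradients before sending them to a server. Some leakage remains, and clients must be paid to accept it. Those who demand the most, the *privacy stragglers*, may hold data that no other client has.

Xu, Zhang, and Huang [1] treat selection and payment as a single Bayesian design problem. Their mechanism, JSAM, charges the server for payments, privacy noise, and the $\ell_1$ distance from unbiased selection. Its solution drops the stragglers and moves their weight to the cheapest client. This is optimal for one error bound of one training algorithm, which leaves a basic question open.

**Question 1:** *What is the least cost achievable by any truthful mechanism, using any private training protocol?*

There is a reason to expect an improvement. The price of a budget $\epsilon$ is linear in $\epsilon$, but a small budget yields information proportional to $\epsilon^2$. Buying a little from everyone is therefore wasteful. Buying a lot from a fixed cheap group introduces bias. Buying a lot from a *random* group introduces only variance. JSAM cannot use this third option: it samples clients in each round, but fixes every total budget beforehand.

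**Question 2:** *How much does the server lose by fixing the budgets?*

### A. Contributions

- *A lower bound for all mechanisms.* For every cost profile, we construct data on which any protocol either spends a specified amount or incurs a specified loss (Theorem 2). The protocol may choose clients and budgets in response to earlier messages.
- *A matching mechanism.* LSM attains this bound up to a constant for all regular priors and unequal dataset sizes (Theorems 1 and 3). It is truthful for every outcome of its coins.
- *The price of fixed budgets.* The worst-case ratio between the best fixed-budget mechanism and the optimum is $\Theta(N^{1/6})$ (Theorems 4 and 5). The hard prior is the uniform one used in the experiments of [1].
- *A separation for non-convex training.* The $\sqrt N$ gap in payments also holds for the gradient-norm criterion of [1] (Proposition 1).

### B. Related Work

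Table I compares the closest results.

**Table I: Optimality guarantees**

| Work | What is bought | Allocation given reports | Benchmark |
|---|---|---|---|
| [1] | Private gradients | Fixed | One convergence bound |
| [4] | Private i.i.d. scalars | Fixed | Fixed-budget estimators |
| [5]–[7] | Raw data | Random | Inverse-probability estimators |
| [10], [11] | No payments | Fixed | Classes of fixed-budget protocols |
| This paper | Private gradients | Random | All interactive protocols with adaptive budgets |

*1) Buying privacy.* The linear cost model is due to Ghosh and Roth [2]. Fleischer and Lyu [3] allow costs to be correlated with data when the analyst is trusted. Fallah et al. [4] combine minimax bounds with optimal mechanisms for a scalar mean. Their clients share one data distribution, so selection causes no bias.

*2) Buying data by lottery.* Purchase probabilities proportional to the inverse square root of the virtual cost come from survey design [5], [6]. Chen and Zheng [7] also discard the most expensive agents, and Abernethy et al. [8] use randomized purchases for learning. LSM borrows these ideas. The low value of small amounts of information is an instance of the Radner–Stiglitz nonconcavity [9]. Our problem adds a continuous privacy level for each client, and requires optimality over all ways of using it.

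*3) Lower bounds.* Lowy and Razaviyayn [10] treat a common fixed budget and protocols that are sequentially interactive or compositional. Auddy et al. [11] treat fixed Gaussian-DP budgets. Chaudhuri and Courtade [12] study fixed budgets correlated with data under a trusted server. These bounds do not control a protocol that is charged only for its *expected* privacy loss.

Our proof uses fingerprinting [13], [14], record replication [15], and zero padding [16]. It also uses the product structure of interactive transcripts [17], van Trees' integration by parts [18], and an exponential-moment argument in the style of [19]. The new ingredients are a leakage bound that is linear in the expected realized budget (Lemma 5) and a hard distribution matched to the clients' prices.

## II. Preliminary

### A. Federated Learning

Client $k\in\{1,\dots,N\}$ holds $M_k$ records and has weight $u_k=M_k/\sum_iM_i$. Each record is a convex loss on the unit ball of $\mathbb R^D$, with subgradients of norm at most 1. Let $F_k$ be the average loss of client $k$, and let $F=\sum_ku_kF_k$. We write $X$ for the collection of all datasets.

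A *protocol* produces a transcript $\Pi=(\Pi_0,\Pi_1,\dots)$ that is almost surely finite. The entry $\Pi_0$ holds all public and server coins. Each later message comes from one client, chosen as a function of the past. The message depends on the past, that client's data, and that client's independent private coins. The server sees the whole transcript and outputs $\hat w(\Pi)$ in the unit ball. The protocol's loss is
$$\mathrm{Loss}=\sup_X\ \mathbb E\big[F(\hat w)-\min F\big].$$

**Lemma 1 (Projected SGD [23]).** *Let $f$ be convex on the unit ball. Run $T$ projected steps of size $\gamma$ from $0$, using conditionally unbiased subgradients with second moment at most $\Gamma$. The average iterate $\bar w$ satisfies $\mathbb Ef(\bar w)-\min f\le 1/(2\gamma T)+\gamma\Gamma/2$.*

### B. Differential Privacy

We allow budgets to depend on the transcript.

**Definition 1 (Ex-post privacy [20], [21]).** A protocol has budgets $\epsilon_k(\Pi)\in[0,\infty)$ if, whenever $X,X'$ differ in one record of client $k$, its transcript laws satisfy
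$$P_X(E)\le\int_Ee^{\epsilon_k}\,dP_{X'}+\delta\qquad\text{for all events }E.$$

For constant $\epsilon_k$, this is ordinary $(\epsilon_k,\delta)$-DP. Put
$$L=\ln(1/\delta),\qquad \rho_k=2D/M_k^2,\qquad \psi_k(n)=\rho_kn+2\sqrt{\rho_knL}.$$

**Lemma 2 (Gaussian composition [22]).** *Suppose client $k$ releases subgradients of $F_k$ at adaptively chosen points, adding noise $\mathcal N(0,I/(\nu_tD))$ to the $t$-th, where the $\nu_t$ are fixed. The releases are $(\psi_k(\sum_t\nu_t),\delta)$-DP.*

We call a release with $\nu_t=1$ a *standard update*. Its noise has mean square norm 1, and it uses budget $\psi_k(1)$.

## III. System Model

### A. Client Payoff

The privacy sensitivities $c_k$ are independent. Each has a positive density on a bounded interval $(\underline c_k,\bar c_k)\subset(0,\infty)$. A *mechanism* maps reports $\boldsymbol c$ to a protocol, budgets, and payments $\pi_k$. Payments may depend on data-independent coins. Client $k$ has payoff
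$$\mathbb E\pi_k-c_k\bar\epsilon_k,\qquad \bar\epsilon_k=\sup_X\mathbb E\,\epsilon_k(\Pi).$$

A mechanism has *fixed budgets* if every $\epsilon_k$ is determined by the reports. JSAM is such a mechanism, and for it this payoff is the one in [1]. As in [1], privacy protects the records and not the reports.

### B. Server Payoff

For a weight $\eta>0$, the server's cost is
$$C^{\mathrm s}=\mathbb E\Big[\eta\,\mathrm{Loss}(\boldsymbol c)+\sum_k\pi_k\Big].$$
The worst case over data is taken separately for each $\boldsymbol c$, as it is in the $\ell_1$ term of [1]. Thus the data may be correlated with the sensitivities, but not with the mechanism's coins.

### C. Problem Formulation

**Problem 1.** Minimize $C^{\mathrm s}$ subject to Bayesian incentive compatibility (IC) and interim individual rationality (IR).

Let $\mathrm{OPT}$ be the infimum, and let $\mathrm{FIX}$ be the infimum over fixed-budget mechanisms. Define the virtual cost $v_k=c_k+\mathrm{cdf}_k(c_k)/\mathrm{pdf}_k(c_k)$. The following assumption holds throughout.

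**Assumption 1 (Regularity).** Each $v_k$ increases with $c_k$.

**Lemma 3 (Myerson [24]).** *IC and IR imply $\mathbb E\pi_k\ge\mathbb E[v_k\bar\epsilon_k]$. Conversely, suppose $\epsilon_k(\boldsymbol c)$ is nonincreasing in $c_k$. Then the payment*
$$\pi_k=c_k\epsilon_k(\boldsymbol c)+\int_{c_k}^{\bar c_k}\epsilon_k(z,\boldsymbol c_{-k})\,dz\tag{1}$$
*makes truthful reporting dominant, gives nonnegative payoff, and has mean $\mathbb E[v_k\epsilon_k]$.*

## IV. Lottery Mechanism Design

### A. The Balance Equation

A fraction $n<1$ of a standard update can be bought by purchasing a whole one with probability $n$. This suggests the price function
$$\phi_k(n)=\min\{n\psi_k(1),\psi_k(n)\}=\begin{cases}n\psi_k(1),&n\le1,\\ \psi_k(n),&n\ge1.\end{cases}$$
It is increasing and concave, and it equals $\psi_k$ at the nonnegative integers.

For $a>0$, define $n_k(a)>0$ and $x_k(a)$ by
$$n_k\phi_k(n_k)=\frac{\eta u_k^2}{av_k},\qquad x_k=\min\Big\{1,\frac{u_k}{an_k}\Big\}=\min\Big\{1,\frac{v_k\phi_k(n_k)}{\eta u_k}\Big\}.\tag{2}$$
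The last expression shows that $x_k(a)$ is positive, continuous, and nonincreasing. Hence the equation
$$\sum_ku_kx_k(\alpha)=\alpha\tag{3}$$
has a unique root $\alpha\in(0,1]$, which bisection finds. From now on, $n_k$ and $x_k$ are evaluated at $\alpha$.

### B. LSM

**Algorithm 1: LSM**

1. Solve (3) and let $S=\{k:x_k<1\}$.
2. Draw independent unit-rate Poisson processes $\mathcal P_k$. Give client $k$ a total of $T_k=\mathcal P_k(n_k)$ tickets if $k\in S$, and $T_k=0$ otherwise.
3. Set $\epsilon_k=\psi_k(T_k)$. Pay according to (1), holding the processes fixed.
4. Assign each ticket independently to a uniform round among $T=\lceil\alpha^{-2}\rceil$ rounds.
5. Start at $w_1=0$. In round $t$, collect one standard update at $w_t$ for each ticket in that round. Multiply each update from client $k$ by $Tu_k/n_k$, sum the results, and take a projected descent step of size $\alpha$.
6. Output the average iterate.

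**Theorem 1.** *LSM satisfies Definition 1. It is truthful and individually rational for every outcome of the lottery. For every report profile, $\mathrm{Loss}\le5\alpha$. Its expected total payment is at most $\eta\,\mathbb E\alpha$, and*
$$\alpha\le\eta^{-1/3}\Big(\sum_ku_k\sqrt{v_k\psi_k(1)}\Big)^{2/3}.\tag{4}$$

The proof is in Appendix A. Equation (2) sorts the clients into three groups.

- *Frequent clients* are those in $S$ with $n_k>1$. When the square-root term of $\psi_k$ dominates, their budgets scale as $v_k^{-1/3}$, as in JSAM.
- *Occasional clients* are those in $S$ with $n_k\le1$. Their ticket rates scale as $v_k^{-1/2}$. They are paid nothing unless they draw a ticket.
- *Stragglers* are excluded. A client with $u_k\le\alpha$ is excluded exactly when $v_k\psi_k(1)\ge\eta\alpha$, so that one update would use up the whole spending allowance $\eta\alpha$.

## V. Optimality of LSM

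The lower bounds use one further assumption. Let $\kappa=10^{-7}$; we have not optimized constants.

**Assumption 2.** $D\ge L$ and $\sqrt\delta\,\sum_kM_k^2\le\kappa$.

Define $\alpha_0=\sqrt N/\sum_kM_k$. This is at most $(\sum_kM_k)^{-1/2}$, the sampling error of the pooled data.

**Theorem 2.** *Under Assumption 2, fix $\eta$ and any positive $v_1,\dots,v_N$ for which $\alpha\ge2\alpha_0$. There is a distribution over datasets of linear losses under which every protocol satisfies*
$$\sum_kv_k\,\mathbb E\epsilon_k(\Pi)\ge\kappa\eta\alpha\qquad\text{or}\qquad\mathbb E\big[F(\hat w)-\min F\big]\ge\alpha/64.$$

**Theorem 3.** *Under Assumption 2,*
$$\kappa\eta\,(\mathbb E\alpha-2\alpha_0)\ \le\ \mathrm{OPT}\ \le\ C^{\mathrm s}(\mathrm{LSM})\ \le\ 6\eta\,\mathbb E\alpha.$$

Appendices B and C contain the proofs. These results answer Question 1 and have two consequences.

- No logarithmic factor separates the bounds, not even one in $1/\delta$.
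- The selection plan in [1] is required to be drawn before training. LSM obeys this requirement, so lifting it gains at most a constant factor above the level $\alpha_0$.

## VI. How Far JSAM Can Be Improved

### A. An Upper Bound on the Gap

We first express JSAM's design in our model. We also let it decline to train, which matters when $\eta$ is small.

**Problem 2 (JSAM design).** Either abstain, at value $\eta$, or choose a probability vector $\boldsymbol p$ and $\boldsymbol\nu\ge0$ to minimize
$$\eta\Big(\|\boldsymbol p-\boldsymbol u\|_1+\sqrt{\|\boldsymbol p-\boldsymbol u\|_1^2+\textstyle\sum_{k:p_k>0}p_k^2/\nu_k}\Big)+\sum_kv_k\psi_k(\nu_k).$$

For equal sizes $M$, dropping the linear term of $\psi_k$ gives exactly Problem 3 of [1], with noise coefficient $Q=8DL/M^2$. The value of $Q$ in [1] comes from a different noise scaling and a non-convex analysis. Ours is the one appropriate for convex losses.

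**Theorem 4.** *For every report profile, Problem 2 has value at most $7N^{1/6}\eta\alpha$. Its solution gives an IC and IR fixed-budget mechanism of cost at most $14N^{1/6}\eta\,\mathbb E\alpha$. Hence, under Assumption 2,*
$$\mathrm{FIX}=O(N^{1/6})\,(\mathrm{OPT}+\eta\alpha_0).$$

The proof is in Appendix D. All asymptotic notation hides only absolute constants.

### B. A Matching Example

**Theorem 5.** *Suppose Assumption 2 holds, all $M_k=M$, $D\le M^2L$, and each $c_k$ is uniform on $(0,1)$. Write $\psi=\psi_k$. Let $N_*=N$ if $D\ge10^8NL$, and $N_*=N/L$ otherwise.*

1. *For $\eta=\psi(1)\sqrt{N_*}$, we have $\mathrm{FIX}=\Omega(N_*^{1/6})\,(\mathrm{OPT}+\eta\alpha_0)$.*
2. *Let $N^{-1/2}\le\xi\le1/200$. Every IC and IR fixed-budget mechanism with $\mathrm{Loss}\le\xi$ on all profiles has expected payment $\Omega(\psi(1)\sqrt{N_*}/\xi)$. For a suitable $\eta$, LSM meets the same guarantee with expected payment at most $50\psi(1)/\xi^2$.*

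The proof is in Appendix E. For every $N$, the case $N_*=N$ occurs for suitable $M$, $\delta$, and $D$. Theorems 4 and 5 therefore answer Question 2 with the exponent $1/6$. Theorem 5 allows any training protocol, so neither a sharper convergence analysis nor better noise can close the gap.

### C. Non-Convex Training

**Proposition 1.** *Let the records instead be 1-Lipschitz, 1-smooth functions on $\mathbb R^D$, with $F(0)-\inf F\le1$. Measure loss by $\mathbb E\|\nabla F(\hat w)\|$. In the setting of Theorem 5, let $N^{-1/2}\le\xi\le1/800$. Fixed budgets need expected payment $\Omega(\psi(1)\sqrt{N_*}/\xi)$ to guarantee loss $\xi$. LSM, run without projection and returning a uniformly random iterate, needs at most $128\psi(1)/\xi^4$.*

The proof is in Appendix F.

## VII. Conclusion

For convex DP-FL with an untrusted server, one scalar equation determines the optimal cost of selection and compensation up to constants. A lottery attains this cost, and fixing the budgets loses a worst-case factor $\Theta(N^{1/6})$.

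Our constants are too crude to predict the gain in a particular deployment. The results also rely on linear privacy costs and make no optimality claim below the loss level $\alpha_0$. For non-convex losses we prove the separation in $N$, but the optimal dependence on the accuracy is not determined here.

## Appendix

### A. Proof of Theorem 1

For $k\in S$, equation (2) gives $u_k/n_k=\alpha x_k$ and $v_k\phi_k(n_k)=\eta u_kx_k$. Together with (3), this yields
$$\sum_{k\notin S}u_k\le\alpha,\qquad\sum_{k\in S}\frac{u_k^2}{n_k}\le\alpha^2,\qquad\sum_{k\in S}v_k\phi_k(n_k)\le\eta\alpha.\tag{5}$$

*1) Privacy.* Given the tickets and their rounds, Lemma 2 gives $(\psi_k(T_k),\delta)$-DP. Integrating over the tickets gives Definition 1.

*2) Incentives.* Raise $v_k$ while holding the other virtual costs fixed. For each $a$, the value $n_k(a)$ falls and $x_k(a)$ weakly rises. Hence $\alpha$ weakly rises, and $n_k(\alpha)$ falls by (2). If $k$ was excluded, then $x_k$ is still 1 at the old root. The root is then unchanged, and $k$ stays excluded.

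Thus $n_k\mathbf 1\{k\in S\}$ is nonincreasing in $c_k$. So is $\epsilon_k$, along every path of $\mathcal P_k$. Lemma 3 now applies to each outcome of the lottery.

*3) Payments.* For $k\in S$, Jensen's inequality gives $\mathbb E\psi_k(T_k)=\mathbb E\phi_k(T_k)\le\phi_k(n_k)$. Lemma 3 and (5) give the payment bound.

*4) Loss.* The ticket counts of client $k\in S$ in the different rounds are independent Poisson variables of mean $n_k/T$. Given the earlier rounds, the aggregate $d_t$ in round $t$ therefore has mean $\nabla F_S(w_t)$, where $F_S=\sum_{k\in S}u_kF_k$. A standard update has second moment at most 2. The compound Poisson variance formula gives
$$\mathbb E\|d_t\|^2\le1+2\sum_{k\in S}\Big(\frac{Tu_k}{n_k}\Big)^2\frac{n_k}{T}\le1+2T\alpha^2\le5.\tag{6}$$
By Lemma 1, the excess loss for $F_S$ is at most $3\alpha$. The function $F-F_S$ is $\alpha$-Lipschitz on a set of diameter 2, so it adds at most $2\alpha$.

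*5) Inequality (4).* Multiplying the two bounds on $x_k$ in (2) gives
$$x_k^2\le\frac{v_k\phi_k(n_k)}{\eta\alpha n_k}\le\frac{v_k\psi_k(1)}{\eta\alpha}.$$
Substituting into (3) proves (4). ∎

### B. Hard Instances

An instance is specified by a set $\mathcal K$ of clients. Each $k\in\mathcal K$ has positive integers $m_k,g_k$ with $m_kg_k\le M_k$, and a number $b_k\in[0,1]$. Put
$$s_k=\frac{m_kg_k}{M_k},\qquad\beta=\sum_{k\in\mathcal K}u_ks_kb_k,\qquad H_k=2u_ks_k+\beta b_k.$$

Draw $\theta$ uniformly from $[-1,1]^D$. Given $\theta$, each $k\in\mathcal K$ independently draws an $m_k\times D$ sign matrix with independent columns. Column $j$ has $K$ plus signs, in uniformly random positions, with probability
$$q_{kj}(K)=\frac{1+\tfrac12b_k\theta_j(2K/m_k-1)}{m_k+1},\qquad K=0,\dots,m_k.$$
Let $Y_{kj}=2K/m_k-1$ be the column mean.

Client $k$ holds $g_k$ copies of each row, scaled by $D^{-1/2}$. All remaining records, including those of clients outside $\mathcal K$, are zero. A vector $z$ stands for the loss $w\mapsto-\langle w,z\rangle$. Thus
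$$F(\hat w)-\min F=\|\mu\|-\langle\hat w,\mu\rangle,\qquad\mu=D^{-1/2}\sum_{k\in\mathcal K}u_ks_kY_k.$$

Direct calculation gives $\mathbb E[Y_{kj}\mid\theta]=b_k\theta_j(m_k+2)/(6m_k)$. Hence $\mathbb E[\mu\mid\theta]=A\theta/\sqrt D$ for a constant $A\in[\beta/6,\beta/2]$. Define $h_k\in\mathbb R^D$ by
$$H_kh_{kj}=u_ks_k\big(Y_{kj}-\mathbb E[Y_{kj}\mid\theta]\big)+A\,\frac{1-\theta_j^2}{2}\cdot\frac{b_kY_{kj}}{2+b_k\theta_jY_{kj}}.$$
The last fraction is the score $\partial_{\theta_j}\ln q_{kj}$, and its absolute value is at most $b_k$. Given $\theta$, the variable $h_{kj}$ is therefore a centered function of the number of plus signs in column $j$, and $|h_{kj}|\le1$.

The *leakage* $\ell_k$ of client $k$ is defined by
$$G_k=\mathbb E[h_k\mid\Pi,\theta]\in[-1,1]^D,\qquad\ell_k=\mathbb E\|G_k\|^2/D.$$

**Lemma 4.** *Every protocol satisfies*
$$\mathbb E\big[F(\hat w)-\min F\big]\ge\frac\beta{12}-\Big(\sum_{k\in\mathcal K}H_k^2\ell_k\Big)^{1/2}.$$

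*Proof.* By Jensen's inequality,
$$\mathbb E\|\mu\|\ge A\,\mathbb E\|\theta\|_2/\sqrt D\ge A\,\mathbb E\|\theta\|_1/D=A/2\ge\beta/12.$$

The function $f_j(\theta)=\mathbb E[\hat w_j\mid\theta]$ is a polynomial. Integration by parts gives
$$\mathbb E[\theta_j\hat w_j]=\mathbb E\Big[\frac{1-\theta_j^2}2\,\partial_{\theta_j}f_j\Big]=\mathbb E\Big[\hat w_j\,\frac{1-\theta_j^2}2\sum_{k\in\mathcal K}\partial_{\theta_j}\ln q_{kj}\Big].$$
Splitting $\mu$ into $\mathbb E[\mu\mid\theta]$ and the remainder, we obtain
$$\mathbb E\langle\hat w,\mu\rangle=D^{-1/2}\,\mathbb E\Big\langle\hat w,\sum_kH_kh_k\Big\rangle=D^{-1/2}\,\mathbb E\Big\langle\hat w,\sum_kH_kG_k\Big\rangle.$$
By Cauchy–Schwarz, it remains to show that $\mathbb E\langle G_k,G_l\rangle=0$ for $k\ne l$.

Given $\theta$ and $\Pi_0$, the clients' pairs of data and private coins are independent. Given the past, the next message depends only on the speaker's pair. By induction, the pairs stay conditionally independent, and a message changes only the speaker's posterior.

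The bounded martingales $\mathbb E[h_k\mid\theta,\Pi_0,\dots,\Pi_t]$ thus start at zero, and at most one of them moves in each step. They are orthogonal for every $t$. By bounded convergence, so are their limits $G_k$. ∎

**Lemma 5.** *Fix $k\in\mathcal K$ and omit its subscript. Put $\omega=27M^2\sqrt\delta$.*

*(a) For any budget $\epsilon(\Pi)$,*
$$\ell\le\Big(\frac{18m^2}D+\frac{2\cdot\mathbf 1\{g>1\}}L\Big)g\,\mathbb E\epsilon+\omega.$$

*(b) If $\epsilon\le L/(2g)$ always, then $\ell\le9m^2L/D+\omega$.*

*(c) If $g=1$ and $\epsilon$ is constant, then $\ell\le36m^2\epsilon^2/D+\omega$.*

*Proof.* We may assume $\mathbb E\epsilon<\infty$. We condition on $\theta$ throughout and average over it at the end.

*Step 1: splitting $h$ among the rows.* Fix a column $j$. Write $q$ for the law of its number $K$ of plus signs, and view $h_j$ as a function of $K$. Let
$$J_l=\sum_{K'>l}q(K')h_j(K').$$
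Since $h_j$ is centered, $J_{-1}=J_m=0$. Set
$$\zeta_{ij}=\begin{cases}\dfrac{J_{K-1}}{Kq(K)},&\text{if entry }(i,j)\text{ is }+1,\\[2ex]-\dfrac{J_K}{(m-K)q(K)},&\text{if entry }(i,j)\text{ is }-1.\end{cases}$$
These variables have three properties.

- They sum to $h_j$, because $\sum_i\zeta_{ij}=(J_{K-1}-J_K)/q(K)$.
- They satisfy $|\zeta_{ij}|\le3$. Indeed $|J_{K-1}|\le K\max q$, $|J_K|\le(m-K)\max q$, and $\max q\le3\min q$.
- Each is centered given the other entries of its column. If those entries contain $l$ plus signs, the conditional mean is proportional to
$$\frac{J_l}{(l+1)\binom m{l+1}}-\frac{J_l}{(m-l)\binom ml}=0.$$

Fix a row $i$. Obtain $X'$ by resampling that row from its conditional law given all other data. Let $\Pi'$ be a fresh run on $X'$, so that $\Pi'$ has the same law as $\Pi$. Given $\Pi'$ and the other data, the coordinates of the original $\zeta_i$ are independent, centered, and in $[-3,3]$. Hoeffding's lemma gives, for every $\lambda$,
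$$\mathbb E\Big[\exp\big(\lambda\langle\zeta_i,G(\Pi')\rangle-\tfrac92\lambda^2\|G(\Pi')\|^2\big)\,\Big|\,\Pi'\Big]\le1.\tag{7}$$

*Step 2: group privacy.* Let $\mathcal E$ be the set of all transcripts if $g=1$, and let $\mathcal E=\{\epsilon\le L/(2g)\}$ otherwise. Connect $X=X_0$ to $X'=X_g$ by single-record changes.

By Definition 1, $P_{X_t}\le e^\epsilon P_{X_{t+1}}+R_t$ for a nonnegative measure $R_t$ of mass at most $\delta$. Iterating gives
$$P_X\le e^{g\epsilon}P_{X'}+\sum_{t=0}^{g-1}e^{t\epsilon}R_t.$$
The sum has mass at most $g\sqrt\delta$ on $\mathcal E$. On $\mathcal E$, we can therefore write $P_X$ as a sum of two nonnegative measures. The first is at most $e^{g\epsilon}P_{X'}$, and the second has mass at most $g\sqrt\delta$.

*Step 3: charging the realized budget.* Put $\lambda=1/(9m)$ and
$$W_i=\lambda\langle\zeta_i,G\rangle-\tfrac92\lambda^2\|G\|^2-g\epsilon.$$
Since $\|\zeta_i\|\le3\sqrt D$, we have $W_i\le D/2$. Use $1+W_i\le e^{W_i}$ on the first measure of Step 2, and $1+W_i\le3D/2$ on the second. Averaging over $(X,X')$ and applying (7) gives
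$$\mathbb E\big[(1+W_i)\mathbf 1_{\mathcal E}(\Pi)\big]\le\Pr(\Pi'\in\mathcal E)+\tfrac32Dg\sqrt\delta.$$
The two probabilities of $\mathcal E$ cancel, so $\mathbb E[W_i\mathbf 1_{\mathcal E}]\le\frac32Dg\sqrt\delta$.

Let $U=\mathbb E[\|G\|^2\mathbf 1_{\mathcal E}]$. Because $G=\mathbb E[\sum_i\zeta_i\mid\Pi]$, we also have $U=\sum_i\mathbb E[\langle\zeta_i,G\rangle\mathbf 1_{\mathcal E}]$. Summing over the $m$ rows gives
$$\frac U{18m}=\Big(\lambda-\tfrac92m\lambda^2\Big)U\le mg\,\mathbb E\epsilon+\tfrac32Dmg\sqrt\delta.$$
Since $m^2g\le M^2$, it follows that
$$U/D\le18m^2g\,\mathbb E\epsilon/D+\omega.$$
This proves (b), where $\mathcal E$ always occurs. For (a), use $\|G\|^2\le D$ outside $\mathcal E$. When $g>1$, Markov's inequality gives $\Pr(\mathcal E^c)\le2g\,\mathbb E\epsilon/L$.

*Step 4: constant budgets.* For $\epsilon\ge1$, part (c) follows from (a). For $\epsilon<1$, privacy in both directions and $e^\epsilon-1\le2\epsilon$ give
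$$|P_X-P_{X'}|\le2\epsilon P_{X'}+R,$$
where $R$ has mass at most $2\delta$. The variable $\langle\zeta_i,G(\Pi')\rangle$ has mean zero and second moment at most $9U$. Moreover, $|\langle\zeta_i,G\rangle|\le3D$ on every transcript. Therefore
$$U=\sum_i\mathbb E\langle\zeta_i,G(\Pi)\rangle\le6m\epsilon\sqrt U+6mD\delta\le U/2+18m^2\epsilon^2+6mD\delta.$$
Rearranging and using $12m\delta\le\omega$ proves (c). ∎

### C. Proofs of Theorems 2 and 3

*1) Parameters.* Let $\mathcal K=\{k:n_k\le M_k^2\}$. For $k\in\mathcal K$, put $\bar n_k=\max\{1,n_k\}$ and $\bar M_k=M_k/\sqrt{\bar n_k}\in[1,M_k]$. Choose
$$m_k=\big\lfloor\min\{\bar M_k,\sqrt{D/L}\}\big\rfloor,\qquad g_k=\lfloor\bar M_k/m_k\rfloor,\qquad b_k=x_k\sqrt{\bar n_k}.$$
Assumption 2 gives $m_k\ge1$, and then $\frac12\le s_k\sqrt{\bar n_k}\le1$.

We also need $b_k\le1$. This is clear if $n_k\le1$. Otherwise (2) and (3) give $b_k^2=x_k^2n_k\le u_kx_k/\alpha\le1$.

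*2) Size of the signal.* By (2),
$$\sum_{k\notin\mathcal K}u_kx_k\le\sum_k\frac{u_k^2}{\alpha M_k^2}=\frac{\alpha_0^2}\alpha\le\frac\alpha4.$$
Hence $3\alpha/8\le\beta\le\alpha$.

Next, $u_k\le\alpha x_k\bar n_k$. If $x_k<1$, this follows from $u_k=\alpha x_kn_k$. If $x_k=1$, then (3) gives $u_k\le\alpha$. Consequently $u_ks_k\le\alpha b_k$, and $H_k\le3\alpha b_k$.

*3) Leakage per unit of money.* Let $t=\bar M_k\sqrt{L/D}$, so that
$$\psi_k(\bar n_k)=L\big(2/t^2+2\sqrt2/t\big).$$
If $t\le1$, then $g_k=1$, and the coefficient of $\mathbb E\epsilon_k$ in Lemma 5(a) is at most $18t^2/L$. If $t>1$, then $g_k\le2t$, and the coefficient is at most $40t/L$. In both cases,
$$\ell_k\le\frac{200\,\mathbb E\epsilon_k}{\psi_k(\bar n_k)}+27M_k^2\sqrt\delta.$$
Since $\psi_k(\bar n_k)=\phi_k(n_k)\bar n_k/n_k$, equation (2) gives
$$\frac{b_k^2}{\psi_k(\bar n_k)}=\frac{x_k^2n_k}{\phi_k(n_k)}\le\frac{u_k^2}{\alpha^2n_k\phi_k(n_k)}=\frac{v_k}{\eta\alpha}.$$

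*4) Conclusion.* Suppose $\sum_kv_k\mathbb E\epsilon_k<\kappa\eta\alpha$. The preceding bounds and Assumption 2 give
$$\sum_kH_k^2\ell_k\le9\alpha^2(200\kappa+27\kappa)<(\alpha/64)^2.$$
By Lemma 4, the expected excess loss is at least $\alpha/32-\alpha/64=\alpha/64$. This proves Theorem 2.

For every report profile, it follows that
$$\eta\,\mathrm{Loss}+\sum_kv_k\bar\epsilon_k\ge\kappa\eta(\alpha-2\alpha_0),$$
since the right side is negative when $\alpha<2\alpha_0$. Taking expectations and applying Lemma 3 gives the lower bound in Theorem 3. Theorem 1 gives the upper bound. ∎

### D. Proof of Theorem 4

*1) Rounding the lottery.* Let $r=N^{1/6}$. If $r\alpha\ge1/2$, abstaining has value $\eta\le2r\eta\alpha$.

Otherwise let $S'=\{k:x_k<1/r\}\subseteq S$. By (3), the clients outside $S'$ have total weight at most $r\alpha$. Let $\boldsymbol p$ be $\boldsymbol u$ restricted to $S'$ and normalized. Then $p_k\le2u_k$ and $\|\boldsymbol p-\boldsymbol u\|_1\le2r\alpha$. Set $\nu_k=0$ outside $S'$, and
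$$\nu_k=\min\big\{r^2n_k^2,\ \max\{1,n_k\}\big\}\qquad(k\in S').$$

If $n_k\ge1$, then $\psi_k(\nu_k)=\phi_k(n_k)$. If $n_k<1$, then $\nu_k\le1$, so $\psi_k(\nu_k)\le\sqrt{\nu_k}\,\psi_k(1)\le r\phi_k(n_k)$. By (5), the payment term is at most $r\eta\alpha$.

On $S'$ we have $u_k/n_k=\alpha x_k\le\alpha/r$. Therefore
$$\sum_{k\in S'}\frac{p_k^2}{\nu_k}\le4\sum_{k\in S'}\Big(\frac{u_k^2}{r^2n_k^2}+\frac{u_k^2}{n_k}\Big)\le4\Big(\frac{N\alpha^2}{r^4}+\alpha^2\Big)\le8r^2\alpha^2.$$
The objective is at most $(2+\sqrt{12}+1)r\eta\alpha\le7r\eta\alpha$.

*2) Implementation.* Problem 2 has a minimizer, since its objective is lower semicontinuous and coercive. If the minimizer abstains, output $0$, which has loss at most 1.

Otherwise let $V=\sum_{k:p_k>0}p_k^2/\nu_k$ and $T=\lceil1/V\rceil$. In each of $T$ rounds, every client with $p_k>0$ sends a subgradient with noise $\mathcal N(0,TI/(\nu_kD))$. By Lemma 2, its budget is $\psi_k(\nu_k)$.

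The $\boldsymbol p$-weighted aggregate has second moment at most $1+TV\le2TV$. Lemma 1 with the best step size bounds the excess loss for $\sum_kp_kF_k$ by $\sqrt{2V}$. Hence
$$\mathrm{Loss}\le2\|\boldsymbol p-\boldsymbol u\|_1+\sqrt{2V},$$
which is at most twice the parenthesis in Problem 2.

For incentives, we use the exchange argument of [1, Proposition 1]. Take two profiles that differ only in $v_k$ and add their optimality inequalities. This gives $(v_k'-v_k)(\epsilon_k'-\epsilon_k)\le0$. Lemma 3 then yields an IC and IR mechanism of cost at most $14r\eta\,\mathbb E\alpha$. The last claim follows from Theorem 3. ∎

### E. Proof of Theorem 5

Fix $b\in[N^{-1/2},1]$. Since $D\le M^2L$, we have $\psi(1)\le5\sqrt{DL}/M$. Define
$$\epsilon^\dagger=5\cdot10^{-6}\,\frac{\psi(1)\sqrt{N_*}}{bN}\ \le\ \frac{10^{-4}}4\cdot\frac{\sqrt{DLN_*}}{MbN}.$$

**Lemma 6.** *If at least $N/4$ clients have constant budgets at most $\epsilon^\dagger$, then $\mathrm{Loss}\ge b/192$.*

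*Proof.* Let $\mathcal K$ consist of these clients. Give them $b_k=b$ and common values $m,g$, chosen as follows.

- If $N_*=N$, take $m=\lfloor10^{-4}\sqrt{D/(NL)}/b\rfloor\in[1,M]$ and $g=\lfloor M/m\rfloor$. Then $L/(2g)\ge Lm/(2M)\ge\epsilon^\dagger$, so Lemma 5(b) applies.
- If $N_*=N/L$, take $m=M$ and $g=1$, and apply Lemma 5(c).

In both cases $s_k\ge1/2$ and
$$Nb^2\ell_k\le9\cdot10^{-8}+27\kappa<576^{-2}.$$
Also $b/8\le\beta\le b$ and $H_k\le2/N+b^2\le3b^2$. Lemma 4 gives $\mathrm{Loss}\ge b/96-3b/576=b/192$. ∎

For the uniform prior, $v_k=2c_k$. With probability at least $1/2$, at least $N/2$ clients have $v_k\ge1$. On this event, Lemma 6 shows that every fixed-budget mechanism satisfies
$$\mathrm{Loss}\ge b/192\qquad\text{or}\qquad\sum_kv_k\epsilon_k\ge N\epsilon^\dagger/4\ge10^{-6}\psi(1)\sqrt{N_*}/b.\tag{8}$$

For LSM, (4) gives $\alpha\le\bar\alpha:=(2\psi(1)/\eta)^{1/3}$ on every profile. Its expected payment is therefore at most
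$$\eta\bar\alpha=2\psi(1)/\bar\alpha^2.\tag{9}$$

*Part 1.* Take $b=1$ and $\eta=\psi(1)\sqrt{N_*}$. By (8) and Lemma 3, $\mathrm{FIX}\ge\frac12\cdot10^{-6}\eta$. On the other hand, $\mathrm{OPT}\le6\eta\bar\alpha\le8\eta N_*^{-1/6}$, and $\alpha_0\le N^{-1/2}\le N_*^{-1/6}$. The ratio follows.

*Part 2.* Take $b=200\xi$. The first alternative in (8) is then excluded, and Lemma 3 gives the payment lower bound. For LSM, choose $\eta$ so that $\bar\alpha=\xi/5$, and apply Theorem 1 and (9). ∎

### F. Proof of Proposition 1

*1) Lower bound.* Let $B$ be the Huber function with $B(0)=0$ and $\nabla B(w)=w/\max\{1,\|w\|\}$. Represent each vector $z$ of Appendix B by the loss $\frac12(B(w)-\langle w,z\rangle)$. These losses meet the hypotheses, and $\nabla F(w)=\frac12(\nabla B(w)-\mu)$.

Given an output $\hat w$, let $y=\nabla B(\hat w)$ and $w'=y/\|y\|$, with $w'=0$ if $y=0$. Then
$$\|\mu\|-\langle w',\mu\rangle\le2\|y-\mu\|=4\|\nabla F(\hat w)\|.$$
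A protocol with expected gradient norm $\xi$ thus gives excess loss at most $4\xi$ on linear losses, with the same budgets. The proof of Theorem 5 uses only linear losses, so its payment bound applies with $4\xi$ in place of $\xi$.

*2) Upper bound.* By (5), $\|\nabla F-\nabla F_S\|\le\alpha$. Hence $\langle\nabla F,\nabla F_S\rangle\ge\frac12\|\nabla F\|^2-\frac12\alpha^2$. Smoothness and (6) give
$$\mathbb EF(w_{t+1})\le\mathbb EF(w_t)-\tfrac\alpha2\,\mathbb E\|\nabla F(w_t)\|^2+\tfrac12\alpha^3+\tfrac52\alpha^2.$$
Summing over the rounds yields
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(w_t)\|^2\le\frac2{\alpha T}+\alpha^2+5\alpha\le8\alpha.$$
Choose $\eta$ so that $\bar\alpha=\xi^2/8$. A uniformly random iterate then has expected gradient norm at most $\xi$, and (9) bounds the expected payment by $128\psi(1)/\xi^4$. ∎
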